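# Auxiliary Variables versus Matrix Order in the Approximate Minimization of Chebyshev Proxies

Claude

*Autonomous unpublished manuscript*

Abstract— **The last stage of the distributed algorithm E-CPCA minimizes a polynomial of degree $m$ on an interval. It uses an exact semidefinite program with $\lfloor m^2/4\rfloor$ auxiliary variables, although an approximate answer is enough. This paper asks how many of these variables can be removed at accuracy $\epsilon$, among programs in which the polynomial enters a linear matrix inequality affinely. Let $r=\lceil m/2\rceil$. We prove that i) $r(r-1)/2$ variables, at most half as many, suffice with one matrix of order $r+\mathcal O(\log^2(2m/\epsilon))$, ii) for fixed $m\ge3$, any smaller number forces the order to grow as a power of $1/\epsilon$, and iii) for fixed even $m$, the optimal order at this threshold is $\Theta(\log^2(1/\epsilon))$. With no auxiliary variables, the optimal order is $\Theta(m\epsilon^{-1/4})$ whenever $m\ge3$ and $\epsilon\le m^{-4/3}$. It is attained by a band matrix formed from the Chebyshev coefficients. For fixed $m\ge3$, the first $r-2$ auxiliary variables do not improve the exponent $1/4$.**

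## I. Introduction

Polynomial proxies allow a network to minimize a nonconvex univariate objective globally. In the algorithm E-CPCA of He, He, Chen and Guan [1], agents approximate their objectives by Chebyshev interpolants and average the coefficients over a time-varying digraph. Each agent then minimizes the resulting polynomial. One of the two advances of [1] over its predecessor [2] is to carry out this last step by a semidefinite program (SDP), whose error can be controlled.

For degree $m$, that SDP has total matrix order $m+1$. After its equations are eliminated, $\lfloor m^2/4\rfloor$ auxiliary variables remain. It describes nonnegativity exactly, whereas the proxy is already an approximation. It is therefore natural to ask what an approximate description can save.

Earlier work on the size of such descriptions falls into two groups. The first concerns exact descriptions [3]. Fawzi [4] and Averkov [5] showed that the matrix blocks used for sums of squares cannot be replaced by smaller ones. Lower bounds on the total order for various convex sets appear in [6]–[8]. The faces of a spectrahedron are exposed [9], which explains why exactness needs some auxiliary variable, but this fact gives no rate of approximation.

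The second group concerns approximations. Ergür [10] studied polyhedral approximations of cones of nonnegative forms. On an interval, sampling at $\mathcal O(m\epsilon^{-1/2})$ Chebyshev points gives accuracy $\epsilon$ without auxiliary variables. Lasserre's measure-based bound [11] is an eigenvalue problem of order $n$. For the Chebyshev measure its worst-case error is of order $n^{-2}$ [12], which is the same rate.

These results leave two questions unanswered. First, what is the best rate without auxiliary variables? Second, how many variables are needed for the order to be polylogarithmic in $1/\epsilon$? We answer both. With $r=\lceil m/2\rceil$ and $\kappa=r(r-1)/2$, the contributions are the following.

1) We construct a formulation with no auxiliary variables and order $\mathcal O(m\epsilon^{-1/4})$. It is optimal up to an absolute constant when $m\ge3$ and $\epsilon\le m^{-4/3}$. For fixed $m\ge3$, the exponent remains optimal when up to $r-2$ variables are allowed.
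2) We construct a formulation with $\kappa$ variables and order $r+\mathcal O(\log^2(2m/\epsilon))$. Since $\kappa\le\frac12\lfloor m^2/4\rfloor$, it removes at least half of the variables of [1].
3) For fixed $m\ge3$, we prove that fewer than $\kappa$ variables force order $\Omega(\epsilon^{-1/(2r^4)})$. Hence $\kappa$ is the exact threshold for polylogarithmic order. For fixed even $m$, we prove that order $\Omega(\log^2(1/\epsilon))$ is necessary with $\kappa$ variables.

Notations. $\mathcal P_m$ is the space of real polynomials of degree at most $m\ge1$. $T_j$ and $U_j$ are the Chebyshev polynomials of the first and second kinds. $\mathbb S^n$ is the space of real symmetric matrices of order $n$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. Logarithms are natural. From now on, constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute, while those in $\lesssim$, $\gtrsim$ and $\Theta_m(\cdot)$ may depend on $m$ only.

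## II. Problem Formulation and Preliminaries

### A. Problem Formulation

After an affine change of variable, the constraint set is $X=[-1,1]$. An agent holds $p=\sum_{j=0}^m c_jT_j$. The last stage of E-CPCA must return a number $f_e^*$ with $0\le f_e^*-p^*\le\epsilon_3$, where $p^*=\min_Xp$ and $\epsilon_3$ is a given tolerance. Let
$$\mathcal Q_m=\{q\in\mathcal P_m:\ 0\le q\le1\text{ on }X\}.$$

**Definition 1.** *Let $0<\epsilon<1$. An $\epsilon$-formulation of order $n$ with $k$ auxiliary variables is an affine map $M:\mathcal P_m\times\mathbb R^k\to\mathbb S^n$ such that*

*(F1) for every $q\in\mathcal Q_m$, some $z$ satisfies $M(q,z)\succeq0$;*

*(F2) $M(q,z)\succeq0$ implies $q\ge-\epsilon$ on $X$.*

*The least possible order is denoted by $n_m(k,\epsilon)$.*

The map may depend on $\epsilon$, and no bound is imposed on its coefficients or on $z$. Several inequalities count as one block-diagonal inequality, with their orders added. Unused variables are allowed, so $n_m(k,\epsilon)$ is nonincreasing in $k$.

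The number $D=2\sum_{j\ge1}|c_j|$ bounds the oscillation of $p$. If $D>0$, then (F1) and (F2) show that
$$t^*=\sup\{t:\ M((p-t)/D,\,z)\succeq0\text{ for some }z\}\tag{1}$$
satisfies $p^*\le t^*\le p^*+D\epsilon$.

The SDP of [1] has Gram matrices of orders $\lfloor m/2\rfloor+1$ and $\lceil m/2\rceil$, subject to $m+1$ independent equations. Eliminating these equations gives $n_m(\lfloor m^2/4\rfloor,\epsilon)\le m+1$ for every $\epsilon$. Our goal is to understand $n_m(k,\epsilon)$ for smaller $k$.

### B. Preliminaries

• *Sums of squares:* Let $q\in\mathcal Q_m$. By the Fejér–Riesz theorem [13, Sec. 1.2], $q(\cos\theta)=|h(e^{\mathrm i\theta})|^2$ for a real polynomial $h$ of degree at most $2r$. The real and imaginary parts of $e^{-\mathrm ir\theta}h(e^{\mathrm i\theta})$ give
$$q=u^2+(1-x^2)v^2,\qquad u\in\mathcal P_r,\quad v\in\mathcal P_{r-1}.\tag{2}$$
We also use Bernstein's inequality: a trigonometric polynomial $g$ of degree at most $m$ with $|g|\le1$ satisfies $|g^{(j)}|\le m^j$.

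• *Positive semidefinite matrices:* For $A,B\succeq0$ of order $n$,
$$0\le\langle A,B\rangle\le\operatorname{tr}A\operatorname{tr}B,\qquad \|A\|^2\ge(\operatorname{tr}A)^2/n.\tag{3}$$

• *Factorization:* The next lemma is a version of the factorization theorem of Gouveia, Parrilo and Thomas [14].

**Lemma 1.** *Let $M$ be an $\epsilon$-formulation. For every $q\in\mathcal Q_m$, fix $z_q$ such that $A_q=M(q,z_q)\succeq0$. Then there are matrices $B_x\succeq0$ with*
$$q(x)\le\langle A_q,B_x\rangle\le q(x)+\epsilon,\qquad \forall q\in\mathcal Q_m,\ x\in X.$$

*Proof.* Let $\mathcal F=\{(q,z):M(q,z)\succeq0\}$, and take $\xi$ in its relative interior. For any point of $\mathcal F$, $\xi$ is a proper convex combination of that point and another point of $\mathcal F$. Hence $\ker M(\xi)$ is annihilated by $M$ throughout $\mathcal F$, and therefore throughout its affine hull.

Restricted to this affine hull and to the range of $M(\xi)$, the inequality is strictly feasible. By (F2) and strong duality, there are $B_x\succeq0$ and $\beta_x\ge0$ such that $q(x)+\epsilon=\langle M(q,z),B_x\rangle+\beta_x$ on $\mathcal F$. Evaluating at $(0,z_0)$ gives $\beta_x\le\epsilon$. □

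## III. Algorithmic Framework

This section gives two formulations and explains how they replace the last stage of E-CPCA.

### A. A Band Matrix without Auxiliary Variables

Write $q(\cos\theta)=\sum_l\hat q_le^{\mathrm il\theta}$. Thus $\hat q_0$ is the constant Chebyshev coefficient, and $\hat q_{\pm l}$ is half of the $l$-th one for $l\ge1$. For an integer $J\ge2m$, define the window
$$\omega(t)=\begin{cases}\cos^6\big(\pi t/(2J)\big),&|t|\le J,\\0,&|t|>J.\end{cases}$$
For integers $|a|,|b|\le J+m$, put
$$H(q)_{ab}=\left[2\,\omega\Big(\frac{a+b}2\Big)-\frac{\omega(a)+\omega(b)}2\right]\hat q_{a-b}.\tag{4}$$
The first formulation is
$$M(q)=H(q)+\frac\epsilon8I.\tag{5}$$
The weights in (4) are chosen so that the second-order error can be absorbed by completing a square. The resulting gain is analogous to the gain of the Fefferman–Phong inequality [15] over the sharp Gårding inequality, although neither is used here.

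### B. A Single Block with $\kappa$ Auxiliary Variables

Let $L=\lceil2\log(4r/\epsilon)\rceil$ and $a_j=\tanh(j/L)$ for integers $|j|\le L^2$. These nodes cluster exponentially at the endpoints, in the manner of Newman [16]. Define
$$P(x)=\prod_j(1-a_jx),\qquad \tilde P(x)=\prod_j(x-a_j),$$
$$C(x,y)=\frac{P(x)P(y)-\tilde P(x)\tilde P(y)}{1-xy},\qquad V(x,y)=2\sum_{j=0}^{r-1}U_j(x)U_j(y).$$
The polynomial $C$ is the classical Schur–Cohn kernel. Telescoping the identity $(1-ax)(1-ay)-(x-a)(y-a)=(1-a^2)(1-xy)$ gives
$$C(x,y)=\sum_j(1-a_j^2)h_j(x)h_j(y),\qquad h_j(x)=\prod_{i<j}(x-a_i)\prod_{i>j}(1-a_ix).\tag{6}$$

Let $q\mapsto Q_q(x,y)$ be the linear map that sends $x^j$ to $\frac12(x^{\lfloor j/2\rfloor}y^{\lceil j/2\rceil}+x^{\lceil j/2\rceil}y^{\lfloor j/2\rfloor})$. Then $Q_q(x,x)=q(x)$. The auxiliary variables are the $\kappa$ free coefficients of a symmetric polynomial $Z(x,y)$ of degree at most $r-2$ in each variable, with $Z=0$ if $r=1$.

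The second formulation takes $M(q,Z)$ to be the coefficient matrix of
$$\Psi(x,y)=\big[Q_q(x,y)+(x-y)^2Z(x,y)\big]C(x,y)+\tilde P(x)\tilde P(y)V(x,y).\tag{7}$$
Since $\Psi$ has degree at most $r+2L^2$ in each variable, the order is $r+2L^2+1$.

### C. Description of the Modified Stage

**Algorithm 1** Minimization of the proxy

**Input:** $c_0,\dots,c_m$ and $\epsilon_3$. **Output:** $f_e^*$.

1. Set $D=2\sum_{j\ge1}|c_j|$. If $D=0$, return $c_0$.
2. Set $\epsilon=\min\{1/2,\ \epsilon_3/(2D)\}$.
3. Form $M$ by (5), with $J$ as in Theorem 2, or by (7).
4. Solve (1) and return a number in $[t^*,\,t^*+\epsilon_3/2]$.

By Theorems 2 and 3 below, the output satisfies $0\le f_e^*-p^*\le\epsilon_3$. The interpolation and consensus stages of E-CPCA need no change.

## IV. Performance Analysis

### A. Accuracy

**Theorem 2.** *There is an absolute constant $C_0\ge2$ such that (5), with $J=\lceil C_0m\epsilon^{-1/4}\rceil$, is an $\epsilon$-formulation. Hence $n_m(0,\epsilon)=\mathcal O(m\epsilon^{-1/4})$.*

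*Proof.* We first verify (F2). The function $\cos^6(\pi t/(2J))$ has period $2J\ge4$, mean $5/16$, and no harmonic above the third. Therefore $\sum_{a\in\mathbb Z}\omega(a+t)=5J/8$ for every real $t$. If (4) is extended to all integers $a,b$, no new nonzero entry appears. So the vector $e=(e^{-\mathrm ia\theta})_a$ satisfies
$$e^*H(q)e=\frac{5J}8\,q(\cos\theta),\qquad e^*e=2J+2m+1\le5J.$$
Thus $M(q)\succeq0$ implies $q\ge-\epsilon$ on $X$.

For (F1), write $\omega(t)=\int_{\mathbb R}\chi(\tau)e^{-\mathrm it\tau}d\tau$. The window is a dilation by $J$ of a fixed compactly supported $C^5$ function whose sixth derivative has bounded variation. The Fourier transform of that function is $\mathcal O((1+|\tau|)^{-7})$. This decay and direct differentiation give
$$\int\tau^4|\chi(\tau)|\,d\tau=\mathcal O(J^{-4}),\qquad|\omega''|=\mathcal O(J^{-2}\sqrt\omega).\tag{8}$$

Let $q\in\mathcal Q_m$, $\tilde q(\theta)=q(\cos\theta)$, and
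$$F(\theta,\varphi)=2\tilde q\Big(\frac{\theta+\varphi}2\Big)-\frac{\tilde q(\theta)+\tilde q(\varphi)}2.$$
On $L^2(\mathbb R/2\pi\mathbb Z)$ with normalized measure, define
$$(\mathcal Tf)(\theta)=\int_{\mathbb R}\chi(\tau)F(\theta,\theta-\tau)f(\theta-\tau)\,d\tau.$$
Substituting $f=e^{\mathrm ib\theta}$ shows that $\mathcal T$ has the entries (4) in the Fourier basis.

By (2), $\tilde q=g_1^2+g_2^2$, where $g_1,g_2$ are real trigonometric polynomials of degree at most $m$, bounded by $1$. Put $\theta=\mu+t$ and $\varphi=\mu-t$. For $g\in\{g_1,g_2\}$, Taylor's theorem and Bernstein's inequality give, for all real $t$,
$$2g(\mu)^2-\tfrac12\big(g(\theta)+g(\varphi)\big)^2=-2t^2g(\mu)g''(\mu)+\mathcal O(m^4t^4),$$
$$g(\theta)g''(\varphi)+g''(\theta)g(\varphi)=2g(\mu)g''(\mu)+\mathcal O(m^4t^2).$$
The odd terms vanish because both left sides are even in $t$. It follows that
$$F=\sum_g\Big[g(\theta)g(\varphi)-\frac{(\theta-\varphi)^2}4\big(g(\theta)g''(\varphi)+g''(\theta)g(\varphi)\big)\Big]+\mathcal O\big(m^4(\theta-\varphi)^4\big).$$

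By (8) and Minkowski's inequality, the remainder contributes an operator of norm $\mathcal O(m^4J^{-4})$. Let $\|f\|_{L^2}=1$, and let $\alpha_a$ and $\beta_a$ be the Fourier coefficients of $gf$ and $g''f$. The bracket corresponding to $g$ contributes
$$\sum_a\Big[\omega(a)|\alpha_a|^2+\tfrac12\omega''(a)\operatorname{Re}(\alpha_a\bar\beta_a)\Big]$$
to $\langle\mathcal Tf,f\rangle$. Completing the square and using (8), this is at least $-\mathcal O(J^{-4})\sum_a|\beta_a|^2$. Since $\sum_a|\beta_a|^2\le m^4$, we obtain $H(q)\succeq-\mathcal O(m^4J^{-4})I$. A sufficiently large $C_0$ gives (F1). □

**Theorem 3.** *The coefficient matrix of (7) is an $\epsilon$-formulation. Hence*
$$n_m(\kappa,\epsilon)\le r+1+2\lceil2\log(4r/\epsilon)\rceil^2.$$

*Proof.* Let $q\in\mathcal Q_m$, with $u,v$ as in (2). The symmetric polynomial
$$u(x)u(y)+(1-xy)v(x)v(y)-Q_q(x,y)$$
vanishes on the diagonal. Its quotient by $x-y$ is antisymmetric, so it equals $(x-y)^2Z$ for an admissible $Z$. With this choice,
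$$\Psi=u(x)u(y)C(x,y)+(Pv)(x)(Pv)(y)+\tilde P(x)\tilde P(y)\big[V(x,y)-v(x)v(y)\big].$$
Write $v=\sum_{j<r}v_jU_j$. The function $\sin\theta\,v(\cos\theta)=\sum_jv_j\sin((j+1)\theta)$ is bounded by $1$, so $\sum_jv_j^2\le2$. Hence the last bracket is a sum of terms $h(x)h(y)$ with $h$ a real polynomial. By (6), the same holds for all of $\Psi$. This proves (F1).

Conversely, suppose that the coefficient matrix is positive semidefinite, so that $\Psi(x,x)\ge0$. For $|x|<1$, put $\gamma=\tilde P(x)/P(x)$. Each factor $(x-a_j)/(1-a_jx)$ of $\gamma$ has modulus less than $1$, and therefore
$$-q(x)\le\frac{\gamma^2}{1-\gamma^2}\,(1-x^2)V(x,x).\tag{9}$$
We use the bounds $(1-x^2)V(x,x)\le2r$ and $V(x,x)\le2r^3$.

Suppose that $x=\tanh t$ with $|t|\le L$. Then $|\gamma|=\prod_j\tanh|t-j/L|$, and at least $L$ indices satisfy $|t-j/L|\le1$. Thus $\gamma^2\le(\tanh1)^{2L}\le e^{-L/2}\le1/2$. The right side of (9) is at most $4re^{-L/2}\le\epsilon$.

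Suppose next that $a\le x<1$, where $a=\tanh L$. Keeping only the factor at $a$ gives
$$1-\gamma^2\ge\frac{(1-a^2)(1-x^2)}{(1-ax)^2}\ge\frac{1-x^2}{1-a^2}.$$
The right side of (9) is at most $2r^3(1-a^2)\le8r^3e^{-2L}\le\epsilon$. The case $-1<x\le-a$ is symmetric, and the endpoints follow by continuity. □

### B. Complexity

We now prove lower bounds for arbitrary formulations. As in [4], [5], we test the factorization on polynomials with prescribed zeros. Here we also keep track of the linear relations among these polynomials.

Throughout this subsection, rescale $X$ to $[0,1]$ and fix an $\epsilon$-formulation of order $n$ with $k$ auxiliary variables. With the matrices of Lemma 1, define
$$K_q(x,y)=B_x^{1/2}A_qB_y^{1/2}.$$
The matrices $\rho_x=A_q^{1/2}B_xA_q^{1/2}$ satisfy $\langle\rho_x,\rho_y\rangle=\|K_q(x,y)\|^2$ and $\operatorname{tr}\rho_x=\langle A_q,B_x\rangle$. So (3) gives
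$$\|K_q(x,y)\|^2\le(q(x)+\epsilon)(q(y)+\epsilon),\tag{10}$$
and, for every finite $S\subset X$,
$$\sum_{x,y\in S}\|K_q(x,y)\|^2\ge\frac1n\Big(\sum_{x\in S}q(x)\Big)^2.\tag{11}$$

Define linear maps on $\mathbb R^k$ by $\Phi_{x,y}(\zeta)=B_x^{1/2}[M(0,\zeta)-M(0,0)]B_y^{1/2}$. Suppose that $\sum_i\lambda_iq_i=0$ with $q_i\in\mathcal Q_m$. We call $\zeta=\sum_i\lambda_i(z_{q_i}-z_0)$ the *vector of this relation*. Since $M$ is affine,
$$\Phi_{x,y}(\zeta)=\sum_i\lambda_i\big[K_{q_i}(x,y)-K_0(x,y)\big],\qquad\forall x,y\in X.\tag{12}$$

The first lemma supplies relations that isolate one value of a kernel.

**Lemma 4.** *Let $w,\psi\in\mathcal Q_m$ with $\deg w+3\deg\psi\le m$. Let $x,y\in X$ and $\delta=|\psi(x)-\psi(y)|$. There is $\zeta\in\mathbb R^k$ such that*
$$\|\Phi_{x,y}(\zeta)-\delta^3K_w(x,y)\|\le25\sqrt{\epsilon(\delta^2+\epsilon)},\tag{13}$$
$$\|\Phi_{x',y'}(\zeta)\|\le26\sqrt{(w(x')+\epsilon)(w(y')+\epsilon)},\qquad\forall x',y'\in X.\tag{14}$$

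*Proof.* With $\alpha=\psi(x)$ and $\beta=\psi(y)$, we have the Hermite interpolation identity
$$(\alpha-\beta)^3=(\psi-\beta)^2(3\alpha-\beta-2\psi)+(\psi-\alpha)^2(2\psi+\alpha-3\beta).$$
Each of the two factors that are linear in $\psi$ is a combination of $\psi$ and $1-\psi$ with coefficients in $[-3,3]$. Multiplying by $\pm w$ gives $\delta^3w-\sum_{i=1}^4\lambda_iq_i=0$, where $|\lambda_i|\le3$, $q_i\in\mathcal Q_m$ and $q_i\le w$ on $X$. Each $q_i$ vanishes at one of $x,y$ and is at most $\delta^2$ at the other. Take the vector of this relation and bound each term of (12) by (10). □

The second lemma arranges $\kappa$ such relations in a nearly triangular system.

**Lemma 5.** *Let $m\ge3$. There are points $x_1,\dots,x_{r-1}\in X$, vectors $\zeta_1,\dots,\zeta_\kappa\in\mathbb R^k$ and linear functionals $\phi_1,\dots,\phi_\kappa$ on $\mathbb R^k$ such that*

*(a) each $\phi_a$ has the form $\langle Y,\Phi_{x_i,y}(\cdot)\rangle$ for some $i$, $y\in X$ and $\|Y\|=1$;*

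*(b) $\|\Phi_{x,y}(\zeta_b)\|\le52$ for all $b$ and $x,y\in X$;*

*(c) $G=[\phi_a(\zeta_b)]$ satisfies $\det G\ge(4n)^{-r^4}-C_m\sqrt\epsilon$, where $C_m$ depends only on $m$.*

*Proof.* We begin with a selection step. Suppose that $w\in\mathcal Q_m$ is positive on a finite set $S$ with $|S|\ge4n$. Normalize the matrices $\rho_x$ associated with $w$ to have trace $1$. By (3), their inner products lie in $[0,1]$ and have mean at least $1/n$ over $S\times S$. For some $y\in S$, at least $|S|/(2n)$ of the inner products with $\rho_y$ are therefore at least $1/(2n)$. Removing $y$ leaves a set $S'\subset S\setminus\{y\}$ with
$$|S'|\ge\frac{|S|}{4n},\qquad\|K_w(x,y)\|^2\ge\frac{w(x)w(y)}{2n},\quad\forall x\in S'.\tag{15}$$

Let $J=(4n)^r$. For $i=1,\dots,r-1$ in turn, start from the grid $\{1/J,2/J,\dots,1\}$ with $x_1,\dots,x_{i-1}$ removed. At least $(4n)^{r-1}$ points remain. For $j=1,\dots,r-i$, apply the selection step to the current set and to
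$$w_{ij}(s)=\prod_{l<i}(s-x_l)^2\prod_{l<j}(s-y_{il})^2.$$
Call the selected point $y_{ij}$, and continue with $S'$. The zeros of $w_{ij}$ have already been removed and at most $r-1$ steps are taken, so every step is legitimate. Choose $x_i$ in the final set, which is nonempty.

There are $\kappa$ pairs $(i,j)$, and $\deg w_{ij}\le2r-4\le m-3$. At a grid point that is not one of its zeros, $w_{ij}\ge J^{-(2r-4)}$. Hence (15) gives
$$d_{ij}:=|x_i-y_{ij}|^3\,\|K_{w_{ij}}(x_i,y_{ij})\|\ge J^{-2r+1}(2n)^{-1/2}\ge J^{-2r}.$$
Let $\zeta_{ij}$ be given by Lemma 4 for $w_{ij}$, $x_i$, $y_{ij}$ and $\psi(s)=s$. Let $\phi_{ij}=\langle Y,\Phi_{x_i,y_{ij}}(\cdot)\rangle$, where $Y$ is $K_{w_{ij}}(x_i,y_{ij})$ divided by its norm. Then (a) holds, and (b) follows from (14).

Order the pairs lexicographically. If $(i,j)$ precedes $(i',j')$, then $w_{i'j'}$ vanishes at $x_i$ or at $y_{ij}$. By (14), the entries of $G$ above the diagonal are $\mathcal O(\sqrt\epsilon)$. By (13), its diagonal entries are $d_{ij}+\mathcal O(\sqrt\epsilon)$. All entries are bounded by $52$, so $|\det G-\prod d_{ij}|\lesssim\sqrt\epsilon$. Finally, $\prod d_{ij}\ge J^{-2r\kappa}\ge(4n)^{-r^4}$. □

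The next theorem shows that the band matrix has the optimal rate.

**Theorem 6.** *Let $m\ge3$.*

*i) $n_m(0,\epsilon)=\Omega\big(\min\{m\epsilon^{-1/4},\epsilon^{-1}\}\big)$. In particular, Theorem 2 is optimal up to an absolute constant when $\epsilon\le m^{-4/3}$.*

*ii) If $k\le r-2$, then $n_m(k,\epsilon)=\Theta_m(\epsilon^{-1/4})$.*

*Proof.* i) Let $J=\lceil m\epsilon^{-1/4}\rceil$ and $S=\{1/J,\dots,1\}$. For distinct $x,y\in S$, put $\vartheta=\arcsin|x-y|$. Let $\nu$ be the largest odd integer not exceeding $\min\{m/3,\pi/(2\vartheta)\}$. It is at least one third of this minimum. For $\psi(s)=\frac12(1+T_\nu(s-x))$, we have
$$\delta=|\psi(x)-\psi(y)|=\tfrac12\sin(\nu\vartheta)=\Omega\big(\min\{1,m|x-y|\}\big).$$
In particular, $\delta^2=\Omega(\epsilon)$. Since $k=0$, every $\Phi_{x,y}$ is zero. Thus (13) with $w=1$ gives
$$\|K_1(x,y)\|^2=\mathcal O(\epsilon/\delta^4)=\mathcal O\big(\epsilon+(J|x-y|)^{-4}\big).$$
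The diagonal terms in (11) are at most $4$. Summing yields $J^2/n=\mathcal O(J+\epsilon J^2)$, which proves i).

ii) The upper bound is Theorem 2. For the lower bound, let $J=\lceil\epsilon^{-1/4}\rceil$ and $S=\{1/J,\dots,1\}$. We may assume that $J\ge4m$. Distinct points of $S$ satisfy $|x-y|^2\ge\epsilon/4$.

Consider the compact family of functionals
$$\frac{\langle Y,\Phi_{x,y}(\cdot)\rangle}{|x-y|},\qquad x\ne y\in S,\quad\|Y\|\le1.$$
Choose from it a basis $\phi_1,\dots,\phi_{k'}$ of its span that maximizes the absolute determinant. Then $k'\le k$, and by Cramer's rule every member has coordinates in $[-1,1]$. This is a barycentric spanner in the sense of [17].

Let $(x_i,y_i)$ be the pair defining $\phi_i$, and put $w(s)=\prod_{i\le k'}(s-x_i)^2$. Its degree is at most $2r-4\le m-3$. Given distinct $x,y\in S$, take $\zeta$ from Lemma 4 with $\psi(s)=s$. Since $w(x_i)=0$ and $w(y_i)\le|x_i-y_i|^2$, (14) gives $|\phi_i(\zeta)|\lesssim\sqrt\epsilon$ for every $i$. Hence $\|\Phi_{x,y}(\zeta)\|\lesssim\sqrt\epsilon\,|x-y|$, and (13) gives
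$$\|K_w(x,y)\|\lesssim\sqrt\epsilon\,|x-y|^{-2}\lesssim(J|x-y|)^{-2}.$$

The left side of (11), for $q=w$, is therefore $\lesssim J$. At most $J/4+m\le J/2$ grid points lie within $1/(8m)$ of a zero of $w$. At the others, $w\ge(8m)^{-m}$. So the right side is $\gtrsim J^2/n$, and $n\gtrsim J$. □

We next locate the threshold for polylogarithmic order.

**Theorem 7.** *Let $m\ge3$. If $k<\kappa$, then $n_m(k,\epsilon)\gtrsim\epsilon^{-1/(2r^4)}$. Consequently, for fixed $m$ and $k$, the order $n_m(k,\epsilon)$ is bounded by a polynomial in $\log(1/\epsilon)$ if and only if $k\ge\kappa$.*

*Proof.* The $\kappa$ vectors of Lemma 5 lie in $\mathbb R^k$, so $\det G=0$. By (c), $(4n)^{-r^4}\le C_m\sqrt\epsilon$. The converse is Theorem 3. □

At the threshold, the same vectors span the whole auxiliary space. For even $m$, this determines the optimal order.

**Theorem 8.** *Let $m=2r$ be fixed. Then $n_m(\kappa,\epsilon)=\Theta_m(\log^2(1/\epsilon))$ as $\epsilon\to0$.*

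*Proof.* The upper bound is Theorem 3. For the lower bound, we may assume that $\epsilon$ is small in terms of $m$ and that $n\le\log^2(1/\epsilon)$.

*Step 1: eliminating the auxiliary variables.* Suppose first that $r\ge2$, and apply Lemma 5. Then $\det G\gtrsim n^{-r^4}$. Thus the $\zeta_b$ form a basis of $\mathbb R^\kappa$, and $\|G^{-1}\|\lesssim n^{r^4}$. Expanding any $\zeta$ in this basis and using (b), we get
$$\|\Phi_{x,y}(\zeta)\|\lesssim n^{r^4}\max_a|\phi_a(\zeta)|.$$
Put $w(s)=\prod_{i<r}(s-x_i)^2$. Consider a relation $\sum_i\lambda_iq_i=0$ among multiples of $w$ in $\mathcal Q_m$, with $\sum_i|\lambda_i|\le5$. By (a), (10) and (12), its vector satisfies $|\phi_a(\zeta)|\lesssim\sqrt\epsilon$ for all $a$. Therefore
$$\Big\|\sum_i\lambda_iK_{q_i}(x,y)\Big\|\lesssim n^{r^4}\sqrt\epsilon,\qquad\forall x,y\in X.\tag{16}$$
If $r=1$, then $\kappa=0$, and (16) holds with $w=1$ directly from (12).

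*Step 2: an approximate Lyapunov equation.* For $a\in(0,1]$, the polynomials
$$f=(1-s)^2w,\qquad g=2s(1-s)w,\qquad h_a=(s-a(1-s))^2w$$
belong to $\mathcal Q_m$, because $m=2r$. They satisfy
$$h_a-h_b=(a-b)\big[(a+b)f-g\big].\tag{17}$$

Let $\ell=\lfloor\log(1/\epsilon)/(32r+88)\rfloor$ and $t=\epsilon^{1/4}$. For $1\le j\le\ell^2$, put $\sigma_j=e^{-j/\ell}$ and $\xi_j=\sigma_j/(1+\sigma_j)$. The $\sigma_j$ are at least $e^{-\ell}$ and are separated by at least $e^{-2\ell}\ge2t$.

For any $i,j$, equal or not, take $a=\sigma_i$ and $b=\sigma_j-t$. Then $b>0$, $|a-b|\ge t$, and
$$h_a(\xi_i)=0,\qquad h_b(\xi_i)\le(a-b)^2,\qquad h_b(\xi_j)\le t^2.$$
By (10), $\|K_{h_a}(\xi_i,\xi_j)\|\le\sqrt{2\epsilon}$ and $\|K_{h_b}(\xi_i,\xi_j)\|\le2t|a-b|$. Apply (16) to (17) and divide by $|a-b|$. Since $\|K_f\|\le2$, we obtain
$$\big\|(\sigma_i+\sigma_j)K_f(\xi_i,\xi_j)-K_g(\xi_i,\xi_j)\big\|\lesssim n^{r^4}\epsilon^{1/4}.\tag{18}$$

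*Step 3: a rank bound.* The $\xi_j$ are separated by at least $e^{-2\ell}/4$. Discard those at distance less than $e^{-2\ell}/8$ from a zero of $w$. At least $\ell^2-r$ indices remain, and $g(\xi_j)\gtrsim e^{-4r\ell}$ for each of them.

Let $e_j$ be a unit eigenvector for the largest eigenvalue of $K_g(\xi_j,\xi_j)$. On the remaining indices, define
$$F_{ij}=e_i^TK_f(\xi_i,\xi_j)e_j,\qquad\Gamma_{ij}=e_i^TK_g(\xi_i,\xi_j)e_j,\qquad E_{ij}=\frac1{\sigma_i+\sigma_j}.$$
Both $F$ and $\Gamma$ are Gram matrices of vectors in $\mathbb R^n$. In particular, $\operatorname{rank}F\le n$. Also $\Gamma_{jj}\ge g(\xi_j)/n$. With $\circ$ denoting the entrywise product, (18) gives
$$\|F-E\circ\Gamma\|\lesssim\ell^2e^{\ell}n^{r^4}\epsilon^{1/4}.\tag{19}$$

By Cauchy's determinant formula, $E$ is positive definite and
$$(E^{-1})_{ii}=2\sigma_i\prod_{j\ne i}\coth^2\frac{|i-j|}{2\ell}\le2\exp\Big(8\ell\int_0^\infty\log\coth\tau\,d\tau\Big)=2e^{\pi^2\ell}.$$
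Thus $\lambda_{\min}(E)\ge1/\operatorname{tr}E^{-1}\ge e^{-10\ell}/(2\ell^2)$. The Schur product theorem, applied to $E-\lambda_{\min}(E)I$ and $\Gamma$, gives
$$\lambda_{\min}(E\circ\Gamma)\ge\lambda_{\min}(E)\min_j\Gamma_{jj}\gtrsim\frac{e^{-(4r+10)\ell}}{n\ell^2}.\tag{20}$$

Since $e^{(4r+11)\ell}\le\epsilon^{-1/8}$, the ratio of the bound in (19) to the bound in (20) is $\lesssim\ell^4n^{r^4+1}\epsilon^{1/8}$. This tends to zero. Hence $F$ is nonsingular for small $\epsilon$, and $n\ge\ell^2-r$. □

Table I collects the bounds.

**TABLE I.** Least matrix order for fixed $m\ge3$ as $\epsilon\to0$, up to factors depending on $m$

| Auxiliary variables | Lower bound | Upper bound |
|---|---|---|
| $0\le k\le r-2$ | $\epsilon^{-1/4}$ | $\epsilon^{-1/4}$ |
| $r-1\le k<\kappa$ | $\epsilon^{-1/(2r^4)}$ | $\epsilon^{-1/4}$ |
| $k=\kappa$ | $\log^2(1/\epsilon)$ for even $m$ | $\log^2(1/\epsilon)$ |
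| $k=\lfloor m^2/4\rfloor$, as in [1] | / | $m+1$ |

**Remark 1.** *The lower bounds concern formulations in the sense of Definition 1, which is the form needed when nonnegativity is a constraint in a larger program. They are not bounds on running time. Dualizing (1) moves $p$ into the objective and turns each auxiliary variable into a linear equation, so $k$ does not count the free variables of a moment program.*

**Remark 2.** *Theorems 2 and 3 and part i) of Theorem 6 are uniform in $m$. The other lower bounds are statements for fixed degree. They do not assert that $\kappa$ variables are needed when $m$ grows with $1/\epsilon$.*

## V. An Illustrative Example

Consider quartics $q=\sum_{j=0}^4q_jx^j$ on $[-1,1]$, so that $r=2$ and $\kappa=1$. The SDP of [1] has four auxiliary variables. In (7) there is only one, and the bracket reads
$$q_0+q_1\frac{x+y}2+q_2xy+q_3\frac{x^2y+xy^2}2+q_4x^2y^2+z(x-y)^2.$$
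For $q=(x^2-a)^2$ with $0\le a\le1$, the choice $z=-a$ turns this expression into $(x^2-a)(y^2-a)$, which certifies feasibility. The effect of this one variable is given by
$$n_4(0,\epsilon)=\Theta(\epsilon^{-1/4}),\qquad n_4(1,\epsilon)=\Theta(\log^2(1/\epsilon)),\qquad\epsilon\to0.$$

The constants have not been optimized. At $\epsilon=10^{-6}$, Theorem 3 gives order $2051$, whereas the exact SDP has order $5$. When $m$ is much larger than $\log^2(2m/\epsilon)$, however, (7) has one block of order about $m/2$ in place of the two such blocks in [1]. No numerical experiments are reported, and no practical speedup is claimed.

## VI. Conclusion

We have studied how far the semidefinite stage of E-CPCA can be reduced when its error tolerance is built into the formulation. At least half of its auxiliary variables can be removed at a polylogarithmic cost in matrix order. For each fixed degree $m\ge3$, the remaining $r(r-1)/2$ variables are exactly the number that such a cost requires. The optimal order is $\Theta_m(\epsilon^{-1/4})$ with at most $r-2$ variables, and $\Theta_m(\log^2(1/\epsilon))$ at the threshold when $m$ is even. We have not determined the exponent for $r-1\le k<\kappa$, or a matching lower bound at the threshold for odd $m$.
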